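# Sharpen, Then Blur: On the Values Imputed by Simultaneous Clustering and Imputing with Many Clusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In simultaneous clustering and imputing (SCI), each incomplete tuple chooses, among the values suggested by its $k$ nearest neighbors, the filling that best suits a clustering with $\kappa$ centers. We ask which values an optimal solution chooses. We consider $m$ attributes with a smooth positive density $f$ on the unit cube and values missing completely at random. The number of tuples tends to infinity first, and $k$ and $\kappa$ afterwards. For one missing attribute and $m\ge3$, we prove the following. (1) If $k\ll\kappa^{1/(m-1)}$, the imputed value has density proportional to $f(y\mid x)^{(2m+1)/(m+1)}$, which is sharper than the true conditional density. This formula extends to several missing attributes. (2) The threshold is sharp: for some densities the fillings are almost all accurate below it and almost all inaccurate above it. (3) Above the threshold, with a single missing pattern, the exponent drops to $m/(m+1)$. This last law is unconditional for $m=3$, and for larger $m$ it assumes an equal-cell property of optimal quantizers. Thus clustering can provably help imputation, and additional candidates can reverse the benefit.

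## 1 INTRODUCTION

Sun et al. [14] proposed to impute and cluster incomplete data in a single optimization. Every missing cell receives candidates from the $k$ nearest neighbors of its tuple. The SCI problem then selects the fillings and $\kappa$ centers together, minimizing the total distance to the centers. Their experiments show that imputation accuracy first improves with more candidates and then levels off [14, Figure 10].

However, the objective never refers to the true values, and the guarantees in [14] concern only its cost. It is therefore unclear why the selected candidate should be better than a random one. We ask: **what is the distribution of the values that an optimal SCI solution imputes?**

Intuitively, many centers spread out with density proportional to $f^{m/(m+1)}$, as in classical quantization [7, 16]. With few candidates, a tuple is imputed where a candidate happens to fall next to a center, so the densities of candidates and centers multiply. With very many candidates, every center can be reached, and only the density of centers remains.

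The difficulty is that optimal centers are not random. They may form lattice rows that the candidates of a tuple miss entirely. Moreover, incomplete tuples contribute a vanishing fraction of the cost, so first-order quantization theory does not control them. We overcome both obstacles by a random perturbation that destroys alignments at negligible cost.

**Example 1.** *Take three attributes. The last is sometimes missing, and equals a smooth function of the others plus Gaussian noise of small variance $\sigma^2$. The best possible mean squared error is about $\sigma^2$. Section 5 gives the following limits.*

| Imputation | Mean squared error |
|---|---|
| SCI with $k=1$ | $2\sigma^2$ |
| SCI with $1\ll k\ll\sqrt\kappa$ | $\frac{11}{7}\sigma^2$ |
| SCI with $k\gg\sqrt\kappa$ | $\frac73\sigma^2$ |
| Average of two neighbors, without clustering | $\frac32\sigma^2$ |

*SCI improves, reaches a plateau, and finally becomes worse than copying the nearest neighbor.*

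### 1.1 Contributions

(1) We reduce SCI on large samples to a population problem (Lemma 1) in Section 2.

(2) We show in Section 3 that optimal centers can be made locally Poisson at negligible cost.

(3) We determine the law of the fillings below the threshold, for the patterns with the fewest missing attributes (Proposition 2), in Section 4.1.

(4) We determine the law above the threshold, for one pattern with more observed than missing attributes (Proposition 3), in Section 4.2. It assumes the equal-cell property when more than two attributes are observed.

(5) We derive the Gaussian errors (Proposition 11) and the unconditional sharpness of the threshold (Proposition 12), both for one missing attribute, in Section 5.

## 2 PROBLEM STATEMENT

In this section, we fix the data model and state the two limit laws.

### 2.1 Preliminaries

**2.1.1 Data Model.** Tuples are drawn independently from a positive $C^2$ density $f$ on $\Omega=[0,1]^m$, where $m\ge2$. Independently of its values, a tuple is complete with probability $\pi_0\in(0,1)$, or misses an attribute set $M$ with probability $\pi_M$. Sets with $\pi_M>0$ are called *patterns*, and each has $1\le|M|<m$. Let $j$ be the smallest size of a pattern, and let $d=m-j$.

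Given $M$, write a point as $(x,y)$, where $x$ is observed and $y$ is missing. Let $g$ be the density of $x$. Let $p(y\mid x)=\prod_{l\in M}f_l(y_l\mid x)$ be the product of the one-attribute conditional densities.

**2.1.2 Imputation Candidates.** The *donors* of an incomplete tuple are its $k$ nearest complete tuples on the observed attributes. As in [14, Formula 3], each missing cell may copy its value from any donor. SCI chooses the fillings and at most $\kappa$ filled tuples as centers, minimizing the sum of Euclidean distances $\Delta$ to the nearest center.

**2.1.3 Data Clustering.** Put $h=\kappa^{-1/m}$ and
$$\mathcal D_0(C)=\int_\Omega f(w)\Delta(w,C)\,dw,\qquad \lambda=\frac{f^{m/(m+1)}}{\int f^{m/(m+1)}},\qquad \bar\lambda(x)=\int\lambda(x,y)\,dy.$$
Let $V_{m,N}$ be the least mean distance from a uniform point of $[0,1]^m$ to a set of $N$ points. Zador's theorem [7, Theorem 6.2] states that $Q_m=\inf_N N^{1/m}V_{m,N}$ is positive, that this infimum is also the limit, and that
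$$\min_{|C|\le\kappa}\mathcal D_0(C)=(1+o(1))\,Q_m h\int f\lambda^{-1/m}.\tag{1}$$
We write $\omega_m$ for the volume of the unit ball of $\mathbb R^m$.

### 2.2 Limit Problem and Analysis

For a pattern $M$, draw $X\sim g$. Given $X$, draw the true value $Y$ and the donor values $Y^1,\dots,Y^k$ independently from $f(\cdot\mid X)$. The candidates are $Y^I=(Y^{I_l}_l)_{l\in M}$ for $I\in\{1,\dots,k\}^M$. For a center set $C$, let
$$R=\min_I\Delta\big((X,Y^I),C\big),$$
and let $\hat Y$ be the minimizing candidate. It is almost surely unique, because a tie is a nontrivial polynomial equation in the donor values. Define
$$\mathcal D_M(C)=\mathbb E R,\qquad \mathcal D(C)=\pi_0\mathcal D_0(C)+\sum_M\pi_M\mathcal D_M(C).$$
A *minimizer* minimizes $\mathcal D$ over $C\subset\Omega$ with $|C|\le\kappa$. Centers outside $\Omega$ do not help, since projecting them onto $\Omega$ increases no relevant distance.

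**Lemma 1.** *Fix $k$, $\kappa$, a pattern $M$, and a continuous function $\phi$. In an optimal SCI solution on $n$ tuples, average $\phi(\text{observed part},\text{true value},\text{filling})$ over the tuples of pattern $M$. As $n\to\infty$, the distance from this average to the set $\{\mathbb E\phi(X,Y,\hat Y):C\text{ a minimizer}\}$ tends to zero in probability.*

*Proof.* Condition on all patterns and all attributes outside $M$. Donor values are then independent with densities $f(\cdot\mid x')$, where the donor positions $x'$ approach $x$. Two given tuples have disjoint donors with probability tending to one. By first and second moments, the empirical law of the observed parts, true values and donor values converges to that of $(X,Y,Y^1,\dots,Y^k)$. Pass to a subsequence along which this holds almost surely for every pattern and for the complete tuples.

The empirical cost with best candidates is 1-Lipschitz in $C$ for the Hausdorff distance, so it converges uniformly to $\mathcal D$. Complete tuples become dense and are admissible centers. Hence every limit of optimal center sets is a minimizer. All tuples except at most $\kappa$ centers use a best candidate. Since ties have probability zero, this choice is almost everywhere continuous in the data and $C$ jointly. ∎

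**Problem 1.** *Let $k,\kappa\to\infty$, with an arbitrary choice of minimizers. Find the limit law of $(X,\hat Y)$.*

By Lemma 1, the answer describes optimal SCI solutions whenever $n$ grows sufficiently fast.

**Proposition 2 (Sharpening).** *Suppose that $k\to\infty$, $k^d=o(\kappa)$, and $k^j\le\kappa^{1-\varepsilon}$ for a fixed $\varepsilon>0$. For every pattern of size $j$, the pair $(X,\hat Y)$ converges in law to the density $g(x)q(y\mid x)$, where*
$$q(y\mid x)\ \propto\ p(y\mid x)\,f(y\mid x)^{m/(m+1)}.\tag{2}$$
*Moreover, with $\mu(x)=\omega_m\int p(y\mid x)\lambda(x,y)\,dy$,*
$$\mathcal D_M(C)\sim\Gamma(1+1/m)\,\mathbb E[\mu(X)^{-1/m}]\,(k^j\kappa)^{-1/m}.$$

The third hypothesis follows from the second when $j<d$.

**Definition 1 (Equal Cells).** *Dimension $d$ has the equal-cell property if the following holds. Let $z_1,\dots,z_N\in[0,1]^d$, let $X$ be uniform on this cube, and let $I$ be a random index that may depend on $X$. Whenever $N\to\infty$ and $\mathbb E|X-z_I|\sim Q_dN^{-1/d}$, the total variation distance from $I$ to the uniform index tends to zero.*

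Lemma 10 verifies this for $d=2$. For $d\ge3$ it is an unproved hypothesis in the spirit of Gersho's conjecture [6].

**Proposition 3 (Blurring).** *Suppose that there is one pattern, $j<d$, and $k^d/\kappa\to\infty$.*

*(a) We have $\limsup\kappa^{1/d}\mathcal D_M(C)\le Q_d\,\mathbb E[\bar\lambda(X)^{-1/d}]$.*

*(b) If $d$ has the equal-cell property, in particular if $d=2$, then $(X,\hat Y)$ converges in law to $g(x)q(y\mid x)$ with $q(y\mid x)\propto f(y\mid x)^{m/(m+1)}$.*

## 3 PERTURBING OPTIMAL CENTERS

In this section, we build a random competitor for a minimizer. Put
$$k_*=\min\{k,\lfloor\kappa^{1/d}\rfloor\},\qquad c=k_*^j,\qquad \tau=(c\kappa)^{-1/m}.$$
In both propositions, $c\to\infty$ and $c\le\kappa^{1-\varepsilon}$ for some fixed $\varepsilon\in(0,1)$. Also $k_*\tau=(k_*^d/\kappa)^{1/m}\le1$. Implied constants do not depend on $k$ or $\kappa$.

### 3.1 Regular Center Sets

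A sequence of sets $C\subset\Omega$ with $|C|\le\kappa$ is *regular* if $\mathcal D_0(C)$ attains the asymptotics in (1) and every point of $\Omega$ is within $O(h)$ of $C$.

**Lemma 4.** *Every point of $\Omega$ is within $O(h)$ of any minimizer of $\mathcal D$, and of any minimizer of $\mathcal D_0$.*

*Proof.* Such a set has exactly $\kappa$ points. Divide $\Omega$ into at most $\kappa/2$ cubes of side $O(h)$. At least $\kappa/2$ centers share their cube with another center, and one of them serves probability mass at most $2/\kappa$. Deleting it costs $O(h^{m+1})$. Reinserting it at a point at distance $\rho$ from $C$ saves $\gtrsim\rho^{m+1}$ on complete tuples. Thus $\rho=O(h)$. ∎

**Lemma 5.** *Let $C$ be regular, $a\to0$, and $a/h\to\infty$. Then*
$$\lambda_a(w)=\frac{|C\cap(w+[-a,a]^m)|}{\kappa(2a)^m}$$
*converges to $\lambda$ in $L^1(\mathbb R^m)$. In particular, $\kappa^{-1}\sum_{z\in C}\delta_z$ converges weakly to $\lambda$.*

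*Proof.* Let $w\in\Omega_a=[a,1-a]^m$. In the window $w+[-a,a]^m$, a concentric cube of side $2a-O(h)$ is served only by centers in the window. By the definition of $Q_m$, the average of $\Delta(\cdot,C)$ over the window is at least $(1-o(1))Q_mh\lambda_a(w)^{-1/m}$.

Integrate against $f(w)$ and use (1). Since $f\lambda^{-1/m}$ is proportional to $\lambda$, we obtain
$$\int_{\Omega_a}\lambda\,(\lambda_a/\lambda)^{-1/m}\le1+o(1).$$
As $\int\lambda_a\le1$, it follows that $\int_{\Omega_a}\lambda\,\varphi(\lambda_a/\lambda)\to0$, where $\varphi(r)=r^{-1/m}-1+(r-1)/m$. This convex function is nonnegative and vanishes only at $1$. Hence $\lambda_a\to\lambda$ in measure on $\Omega$, and Scheffé's argument gives convergence in $L^1$. ∎

### 3.2 Shaking the Centers

Set $\delta=\varepsilon/(12m^2)$ and
$$A=c^\delta,\qquad\theta=c^{-1/(2m)}/A,\qquad a=Ah,\qquad b=a/\theta,\qquad s=\theta h.$$
Substituting $\tau=hc^{-1/m}$ and $c\le\kappa^{1-\varepsilon}$ gives
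$$A\tau\le h\le a\le b\to0,\qquad a\le\theta\to0,\qquad\theta^2h+a^2=o(\tau).\tag{3}$$

Fix a Lipschitz function $\psi$ that equals $1$ on $[-\frac12,\frac12]^m$ and vanishes outside $(-1,1)^m$. Let $T$ be the triangular wave with $T(r)=2r$ for $|r|\le\frac12$ and $T(r+1)=-T(r)$. Take independent variables $\xi_{i,l}$, uniform on $[-1,1]$, and define a vector field by
$$u_l(w)=a\,T\Big(\sum_{i\in\mathbb Z^m}\psi(w/b-i)\,\xi_{i,l}\Big),\qquad 1\le l\le m.$$
It has four properties.

- Each $u(w)$ is uniform on $[-a,a]^m$, since one coefficient in the sum equals $1$.
- The fields $u$ and $-u$ have the same law.
- The field is $O(\theta)$-Lipschitz, so $F=\mathrm{id}+u$ is a bijection with an $O(1)$-Lipschitz inverse.
- Its restrictions to sets at sup-distance at least $2b$ are independent.

The *shaken set* $C'$ consists of the points $z'=F(z)+\eta_z$ for $z\in C$, where the $\eta_z$ are independent and uniform on $[-s,s]^m$. We write $R'$ for $R$ computed with $C'$.

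**Lemma 6.** *If $C$ is regular, then $\mathbb E\mathcal D_0(C')\le\mathcal D_0(C)+o(\tau)$.*

*Proof.* The set $\Omega\setminus F(\Omega)$ has volume $O(a)$ and lies within $O(a)$ of $F(C)$. Let $z(w)$ be the center nearest to $w$, and extend $f$ slightly beyond $\Omega$. A change of variables gives
$$\mathcal D_0(F(C))\le O(a^2)+\int_\Omega f(F(w))\,|F(w)-F(z(w))|\,\det DF(w)\,dw.$$
The integrand equals $f(w)|w-z(w)|$ times $1+(\text{terms linear in }u)+O(\theta^2)$. The linear terms have mean zero. The expected increase is therefore $O(\theta^2h+a^2)$.

Next, move at most $\kappa$ centers $C_1$ by random vectors of mean zero and length $O(r)$. By Jensen's inequality, the expected distance from $w$ grows by at most $O(r^2)/\Delta(w,C_1)$. Since $m\ge2$,
$$\int_\Omega\frac{dw}{\Delta(w,C_1)}\le\frac1h+\kappa\int_{|e|\le h}\frac{de}{|e|}=O(1/h).$$
Consequently,
$$\text{such a move increases }\mathcal D_0\text{ by }O(r^2/h)\text{ in expectation.}\tag{4}$$
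Apply this with $r=s$ and use (3). ∎

### 3.3 Poisson Counts

Let $C$ be regular. In each cube of a grid of side $h$ that holds more than $A$ centers, keep only one, and call the remaining set $C^\circ$. This increases distances by $O(h)$ on a region of volume $O(1/A)$, so $C^\circ$ is regular too. We use it only in the analysis.

Write $\kappa\tilde\lambda$ for the sum of the densities of the points $z'$ with $z\in C^\circ$. Then $\tilde\lambda$ is the function $\lambda_a$ of $C^\circ$, convolved with the law of $\eta_z$. It has bounded support, and
$$\tilde\lambda\to\lambda\text{ in }L^1,\qquad\tilde\lambda=O(A),\qquad\tilde\lambda\gtrsim1\text{ on }[2a,1-2a]^m.\tag{5}$$

**Lemma 7.** *Let $|M|=j$, and fix $x$ and $t\in[\tau,A\tau]$. For $l\in M$, let $E_l$ be the $t$-neighborhood of the values of $k_*$ given donors on attribute $l$. If $k_*t\ge\frac12$, one may take $E_l=\mathbb R$ instead. Let $G$ be determined by the donors and contained in*
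$$G^+=(x+[-t,t]^d)\times\prod_{l\in M}E_l.$$
*Let $N$ count the $z\in C^\circ$ with $z'\in G$, and put $\Lambda=\kappa\int_G\tilde\lambda$. The total variation distance between the law of $N$ given the donors and $\mathrm{Poisson}(\Lambda)$ has expectation $O(1/A)$.*

*Proof.* Call two centers neighbors if their sup-distance is below $2b$. Given the donors, the event $z'\in G$ is independent of the events of all non-neighbors of $z$. By the Chen–Stein theorem [1, Theorem 1], the distance is $O(b_1+b_2)$. Here $b_1$ sums the products of the two probabilities over neighboring pairs, including equal pairs. The term $b_2$ sums the joint probabilities over distinct neighboring pairs.

Put $\beta=k_*t$. Take two fixed points, and let $S\subset M$ contain the attributes on which they differ by at most $2t$. They both lie in $G^+$ with probability $O(\beta^{2j-|S|})$. This is trivial if $\beta\ge\frac12$. Otherwise, $2j-|S|$ distinct donor entries must fall in prescribed intervals of length $2t$, and a union bound applies because densities are bounded.

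By (5), the expected number of $z\in C^\circ$ for which the observed part of $z'$ lies in $x+[-t,t]^d$ is $O(A\kappa t^d)$. Condition on $u$ and $\eta_z$, and count the other neighbors $z_1$ whose shaken position is within $2t$ of $z'$ on the observed attributes and on $S$. The point $F(z_1)$ must be within $O(h)$ of $z'$ on these attributes, and within $O(b)$ on the rest. Each cube of side $h$ contains $O(A)$ points of $F(C^\circ)$, so there are $O(A(b/h)^{j-|S|})$ possibilities. Each succeeds with probability $O((t/s)^{d+|S|})$ over $\eta_{z_1}$.

The same count bounds $b_1$, if $z_1$ is moved by an independent copy of the shaking. Summing over $S$ gives
$$\mathbb E(b_1+b_2)\lesssim A^2\,\kappa t^d\beta^j\,(t/s)^d\,(t/s+\beta b/h)^j.$$
Our parameters satisfy
$$\kappa t^d\beta^j\le A^m,\qquad t/s\le A^2c^{-1/(2m)},\qquad\beta b/h\le A^3k_*h\,c^{-1/(2m)}.\tag{6}$$
Thus the bound is $O\big(A^{5m}c^{-1/2}(1+k_*h)^j\big)$. Finally, $k_*^m=k_*^dc\le\kappa^{2-\varepsilon}$, so
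$$c^{-1/2}(k_*h)^j=c^{1/2}h^j=(k_*^m/\kappa^2)^{j/(2m)}\le c^{-\varepsilon/(2m)}=A^{-6m}.$$
Also $c^{-1/2}\le A^{-6m}$. The total is $O(A^{-m})$. ∎

**Lemma 8.** *Let $C$ be regular. If $|M|=j$, then*
$$\lim_{U\to\infty}\limsup_{\kappa\to\infty}\mathbb E(R'/\tau-U)^+=0.$$
*If $|M|>j$, then $\mathbb ER'=o(\tau)$.*

*Proof.* Let $|M|=j$. Always $R'=O(a)$, so points $x\notin[3a,1-3a]^d$ contribute $O(a^2)=o(\tau)$. Fix any other $x$ and an integer $L>2+1/(m\delta)$. Choose $L$ disjoint closed cubes $B_i\subset(0,1)^j$ and $L$ disjoint groups of $\lfloor k_*/L\rfloor$ donors.

Let $E_{i,l}$ be the $\tau$-neighborhood of the values of group $i$ on attribute $l$. For $1\le v\le A$, put
$$G_i=(x+[-v\tau,v\tau]^d)\times\Big(B_i\cap\prod_lE_{i,l}\Big).$$
A shaken center in $G_i$ implies $R'\le\sqrt m\,v\tau$.

Divide each side of $B_i$ into intervals of length between $\tau/2$ and $\tau$. Until half of them are hit, each new donor hits a new one with probability $\gtrsim1$. Since $k_*\tau\le1$, the group hits $\gtrsim k_*$ intervals on every side, except with probability exponentially small in $k_*$. In that case (5) gives
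$$\Lambda\gtrsim\kappa(v\tau)^d(k_*\tau)^j=v^d.$$
By Lemma 7, no shaken point of $C^\circ$ lies in $G_i$ with probability at most $e^{-\gamma_0v^d}+O(1/A)$, for a constant $\gamma_0>0$.

These $L$ events are independent. They use different donors, and the centers that can reach different $G_i$ are more than $2b$ apart. Hence
$$\Pr(R'>\sqrt m\,v\tau\mid x)\lesssim e^{-\gamma_0v^d}+A^{-L}.$$
By monotonicity, this also holds for $v>A$. Integrating up to $v=O(a/\tau)=o(A^L)$ proves the first claim.

Now let $j'=|M|>j$, and put $k'=\lceil(Ac)^{1/j'}\rceil$ and $\tau'=(k'^{j'}\kappa)^{-1/m}$. Then $k'\le k_*$, $k'\tau'\le1$, and $\tau'\asymp A^{-1/m}\tau$. Repeat Lemma 7 and the argument above with $(j',m-j',k',\tau')$ in place of $(j,d,k_*,\tau)$, keeping the same shaking. The inequalities (6) persist, and $c^{-1/2}(k'h)^{j'}\lesssim Ac^{1/2}h^j$. The Poisson error is therefore $O(A^{1-m})=O(1/A)$. Also $a/\tau'\lesssim A^2c^{1/m}=o(A^L)$. We obtain $\mathbb ER'=O(\tau'+a^2)=o(\tau)$. ∎

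**Lemma 9.** *Minimizers of $\mathcal D$ are regular.*

*Proof.* Minimizers of $\mathcal D_0$ are regular by Lemma 4. Shaking one gives expected total cost at most $\pi_0\min\mathcal D_0+O(\tau)$, by Lemmas 6 and 8. Since $\tau=o(h)$, minimizers of $\mathcal D$ attain (1). Lemma 4 gives the covering condition. ∎

## 4 LIMIT LAWS

In this section, $C$ is a minimizer. We compare it with its shaken version and show that the comparison determines its fillings.

### 4.1 SCI with Few Candidates

We prove Proposition 2. Here $k_*=k$ eventually, and $k\tau\to0$. Fix a pattern of size $j$.

**Step 1: the competitor.** Fix $v>0$, and let $G$ be the union of the $c$ balls of radius $v\tau$ around the points $(X,Y^I)$. A fixed point belongs to $G$ with probability $O(c\tau^m)=O(1/\kappa)$. By (5), replacing $\tilde\lambda$ by $\lambda$ thus changes $\Lambda$ by $o(1)$ in mean.

A given ball meets another ball or the boundary with probability $O(k\tau)=o(1)$. Therefore, in probability,
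$$\Lambda=\omega_mv^mc^{-1}\sum_I\lambda(X,Y^I)+o(1)\ \longrightarrow\ \mu(X)v^m.$$
The last step holds because the product of the $j$ empirical marginals converges to $p(\cdot\mid X)$.

Lemma 7 gives $\limsup\Pr(R'>v\tau)\le\mathbb Ee^{-\mu(X)v^m}$. By Lemma 8, we may integrate over $v$. Since $\mathcal D(C)\le\mathbb E\mathcal D(C')$, Lemmas 6 and 8 yield
$$\limsup\sum_{|M|=j}\pi_M\frac{\mathcal D_M(C)}\tau\le\sum_{|M|=j}\pi_M\int_0^\infty\mathbb Ee^{-\mu(X)v^m}\,dv,\tag{7}$$
where $X$ and $\mu$ depend on $M$.

**Step 2: a selection inequality.** Fix $x$, and define
$$\rho(y)=\Delta((x,y),C)/\tau,\qquad S_x(v)=\Pr(R>v\tau\mid x),\qquad\nu_x=\sum_I\Pr(Y^I\in\cdot\mid x).$$
The measure $\nu_x$ has density $c\,(p(y\mid x)+O(1/k))$, since only an $O(1/k)$ fraction of the indices repeat a donor. Put $H_x(v)=\nu_x\{\rho\le v\}$.

Let $R_I$ be the best distance achievable without the donors used by $I$. Given $x$, it is independent of $Y^I$. By symmetry, the best candidate uses any given donor with probability at most $j/k$, so $\Pr(R_I\ne R\mid x)\le j^2/k$. Selecting $Y^I$ requires $R_I>\tau\rho(Y^I)$. Summing over $I$ gives, for every Borel set $B$,
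$$\Pr(\hat Y\in B\mid x)\le\int_B\big(S_x(\rho(y))+j^2/k\big)\,\nu_x(dy).\tag{8}$$
Level sets of $\rho$ are null, so $S_x$ and $H_x$ are continuous. Taking $B=\{v_1<\rho\le v_2\}$ shows that $-dS_x\le(S_x+j^2/k)\,dH_x$. Integration gives
$$S_x(v)\ge e^{-H_x(v)}-j^2/k.\tag{9}$$

**Step 3: optimality forces equality.** For continuous $\chi\ge0$ and fixed $U$, we claim that
$$\limsup\iint_{\rho\le U}\chi(x,y,\rho)\,\nu_x(dy)\,dx\le\int_\Omega p\lambda\int_{|e|\le U}\chi(x,y,|e|)\,de\,dy\,dx.\tag{10}$$
Indeed, bound the left side by a sum over the balls of radius $U\tau$ around the centers $z$. Substitute $(x,y)=z+\tau e$, and use $c\tau^m=1/\kappa$ and Lemma 5.

Fix $v>0$, and abbreviate $S=S_X(v)$, $H=H_X(v)$ and $H^0=\mu(X)v^m$. Then
$$S-e^{-H^0}=\big[S-e^{-H}\big]+e^{-H^0}\big[e^{H^0-H}-1+H-H^0\big]+e^{-H^0}\big[H^0-H\big].\tag{11}$$
The first term is at least $-j^2/k$ by (9). The second is nonnegative. The third has expectation at least $-o(1)$, by (10) with $\chi=g(x)e^{-\mu(x)v^m}$. Thus $\liminf\mathbb ES\ge\mathbb Ee^{-H^0}$ for every $v$.

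Now $\mathcal D_M(C)/\tau=\int_0^\infty\mathbb ES\,dv$. Together with (7), Scheffé's argument gives $\mathbb ES\to\mathbb Ee^{-H^0}$ in $L^1(dv)$ for each pattern of size $j$. This proves the stated asymptotics of $\mathcal D_M$. By monotonicity, the convergence also holds at every $v>0$.

The first two terms of (11) must therefore tend to zero in mean. The second forces $H-H^0\to0$ in probability, and the first then forces $S-e^{-H^0}\to0$. By monotonicity again,
$$\sup_v\big|S_X(v)-e^{-\mu(X)v^m}\big|\to0\quad\text{in probability.}\tag{12}$$

**Step 4: the law.** Let $0\le\phi\le1$ be continuous. Discard the event $R>U\tau$, and a set of $x$ of probability $o(1)$ outside which (12) is uniform. Apply (8), and then (10) with $\chi(x,y,r)=g(x)\phi(x,y)e^{-\mu(x)r^m}$. Letting $U\to\infty$ and using $\int_{\mathbb R^m}e^{-\mu|e|^m}de=\omega_m/\mu$, we get
$$\limsup\mathbb E\phi(X,\hat Y)\le\int_\Omega\phi(x,y)\,g(x)\,\frac{\omega_m\,p(y\mid x)\lambda(x,y)}{\mu(x)}\,dy\,dx.$$
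The fraction is exactly the probability density (2). Applying the same bound to $1-\phi$ proves convergence. ∎

**Remark.** For $j\ge2$, the Cartesian product of cell candidates discards the dependence among missing attributes, which is reflected in the factor $p$. In the limit law, all such dependence comes from the clustering factor $f^{m/(m+1)}$.

### 4.2 SCI with Many Candidates

**Lemma 10.** *Dimension two has the equal-cell property.*

*Proof.* By the definition of $Q_2$, all but $o(N)$ of the points $z_i$ are distinct. We use Gruber's stability theorem [8]. For mean distance over a square, it implies that in an asymptotically optimal $N$-point set, all but $o(N)$ points have Voronoi cells that are asymptotically regular hexagons of area $(1+o(1))/N$.

Fix $\alpha>0$. Suppose that $X$ lies in such a cell, at distance at least $\alpha N^{-1/2}$ from its edges. Assigning it to another location then costs an extra $\gtrsim\alpha N^{-1/2}$. The total excess is $o(N^{-1/2})$, so this has probability $o(1)$. Letting $\alpha\to0$ shows that $I$ agrees with the Voronoi assignment with probability $1-o(1)$. ∎

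We now prove Proposition 3. Here $\kappa\tau^d\to1$ and $k_*\tau\to1$. A bar on a point or set denotes projection onto the observed attributes.

**Part (a).** For any center set $C_1\subset\Omega$,
$$\mathcal D_M(C_1)\le\mathbb E\Delta(X,\bar C_1)+O(1/k),\qquad 1/k=o(\tau).\tag{13}$$
To see this, choose the center with the nearest projection. Each of its other coordinates is at expected distance $O(1/k)$ from a cell candidate, since densities are bounded below.

Shake $C$. Fix $\ell\ge1$, and place a uniformly shifted grid of side $\ell\tau$ on $\mathbb R^d$. If a cell contains $N\ge1$ projected centers, move their observed coordinates to an optimal $N$-point quantizer of the cell. Reflect this quantizer through the midpoint of the cell with probability $\frac12$. Call the result $C''$.

Averaged over the reflection and the grid shift, each displacement has mean zero. By (4), the expected increase in $\mathcal D_0$ is $O(\ell^2\tau^2/h)=o(\tau)$.

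Let $N$ be the count in the cell of $X$. Define the nonincreasing function $\Psi$ by $\Psi(0)=\sqrt d\,\ell$ and $\Psi(N)=\ell V_{d,N}$ for $N\ge1$. The density $g$ is asymptotically constant on cells, and boundary cells contribute $O(\ell\tau a)=o(\tau)$. In an empty cell, the distance is at most $R'+\sqrt d\,\ell\tau$. Hence
$$\mathbb E\Delta(X,\bar C'')/\tau\le\mathbb E\Psi(N)+\mathbb E[R'/\tau;\,N=0]+o(1).$$

Apply Lemma 7, with $t=\ell\tau$, to the cylinder over the cell of $X$. A fixed point lies in this cylinder with probability $O(1/\kappa)$. By (5), its parameter $\Lambda$ therefore converges in probability to $\ell^d\bar\lambda(X)$. Thus $N$ dominates a variable that is asymptotically Poisson with this mean.

Now let $\ell\to\infty$. By Poisson concentration and $V_{d,N}\sim Q_dN^{-1/d}$, the first term is asymptotically at most $Q_d\mathbb E[\bar\lambda(X)^{-1/d}]$. The second vanishes by Lemma 8. Project $C''$ onto $\Omega$, and combine (13), Lemma 6 and the optimality of $C$. This proves (a).

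**Part (b).** Let $Z$ be the center serving $(X,\hat Y)$. Their distance is $R=O(h)$. Divide $[0,1]^d$ into congruent cubes $W$ of fixed side $\zeta$, with midpoints $x_W$. Let $N_W$ count the centers that project into $W$. By Lemma 5,
$$N_W=(1+O(\zeta)+o(1))\,\kappa\zeta^d\bar\lambda(x_W).$$

The point $\bar Z$ lies in the cube of $X$ unless $X$ is within $O(h)$ of its boundary. In that case, regularity lets us replace $Z$ by a center projecting into that cube within $O(h)$ of $X$. This happens with probability $o(1)$, and increases $\mathbb E|X-\bar Z|$ by $O(h^2/\zeta)=o(\tau)$.

Take $X$ uniform on $W$, keeping the conditional law of $Z$ given $X$. Define $e_W$ by
$$\mathbb E|X-\bar Z|=(1+e_W)\,Q_d\,\zeta N_W^{-1/d}.$$
The definition of $Q_d$ gives $e_W\ge0$. Since $g$ varies by a factor $1+O(\zeta)$ on each cube, part (a) gives
$$\sum_W\zeta^de_W\le O(\zeta)+o(1).$$
Thus $e_W\le\sqrt\zeta$ outside cubes of total volume $O(\sqrt\zeta)+o(1)$.

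On each remaining cube, the equal-cell property shows that $Z$ is nearly uniform among the $N_W$ centers. The total variation error vanishes as $\kappa\to\infty$ and then $\zeta\to0$. By Lemma 5, the empirical law of those centers tends to $\lambda$ conditioned on $W\times[0,1]^j$. Letting $\zeta\to0$ gives the limit density $g(x)\lambda(x,y)/\bar\lambda(x)$, as claimed. ∎

## 5 IMPUTATION ACCURACY

In this section, $m\ge3$ and the only pattern consists of the last attribute. The limit laws then have the form $f(y\mid x)^\gamma$, up to normalization. We have $\gamma=1$ for $k=1$, $\gamma=(2m+1)/(m+1)$ below the threshold, and $\gamma=m/(m+1)$ above it when Proposition 3(b) applies.

### 5.1 Gaussian Noise

**Proposition 11.** *Let $f(y\mid x)\propto\exp(-(y-y_0(x))^2/2\sigma^2)$ on $[0,1]$, where $y_0$ is smooth with values in $(0,1)$. Let $\kappa\to\infty$ and then $\sigma\to0$. Then $\mathbb E(\hat Y-Y)^2/\sigma^2$ tends to:*

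- *$2$, if $k=1$;*
- *$(3m+2)/(2m+1)$, if $k\to\infty$ and $k^{m-1}=o(\kappa)$;*
- *$2+1/m$, if $k^{m-1}/\kappa\to\infty$ and dimension $m-1$ has the equal-cell property, as it does for $m=3$.*

*Proof.* Given $X$, the variables $Y$ and $\hat Y$ are independent. Their limit laws are Gaussians centered at $y_0(X)$, with variances $\sigma^2$ and $\sigma^2/\gamma$, truncated to $[0,1]$. Truncation is negligible as $\sigma\to0$, so the ratio tends to $1+1/\gamma$. ∎

Averaging two donors gives the ratio $3/2$ by the same calculation. This is smaller than $(3m+2)/(2m+1)$ for every $m$. So in this model, SCI on its plateau beats one neighbor but not the average of two.

### 5.2 Sharpness of the Threshold

The next result does not use the equal-cell property.

**Proposition 12.** *For every $m\ge3$ and $\alpha\in(0,1)$, there are a density $f$ and an interval $B$ of length at most $\alpha$ such that $\Pr(Y\in B)\ge1-\alpha$ and:*

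- *$\lim\Pr(\hat Y\in B)\ge1-\alpha$, if $k\to\infty$ and $k^{m-1}=o(\kappa)$;*
- *$\limsup\Pr(\hat Y\in B)\le\alpha$, if $k^{m-1}/\kappa\to\infty$.*

*Proof.* Let $\phi$ be a smooth probability density supported in $[-\frac12,\frac12]$. For small $w>0$, set
$$f(x,y)=\alpha+(1-\alpha)\,w^{-1}\phi\big((y-\tfrac12)/w\big),\qquad B=\big[\tfrac{1-w}2,\tfrac{1+w}2\big].$$
As $w\to0$, the integral of $f^\gamma$ over $B$ tends to infinity if $\gamma>1$, and to zero if $0<\gamma<1$. The integral over the complement tends to $\alpha^\gamma$. The first claim follows from Proposition 2. We also see that $\lambda_B=\lambda([0,1]^d\times B)\to0$.

Here $g=\bar\lambda=1$. Above the threshold, Proposition 3(a) gives $\limsup\Pr(R>U\kappa^{-1/d})\le Q_d/U$. Suppose instead that $R\le U\kappa^{-1/d}$ and $\hat Y\in B$. Then $X$ is within $U\kappa^{-1/d}$ of the projection of a center lying within $o(1)$ of $[0,1]^d\times B$. By Lemma 5, there are $(\lambda_B+o(1))\kappa$ such centers. Therefore
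$$\limsup\Pr(\hat Y\in B)\le Q_d/U+\omega_dU^d\lambda_B.$$
Choose $U=2Q_d/\alpha$, and then choose $w$ small. ∎

**Remark.** Since $n\to\infty$ first, all donors are arbitrarily close on the observed attributes. Neither the plateau nor the collapse is caused by distant neighbors. The experiment in [14, Figure 10] uses categorical data and few clusters, so it lies outside our hypotheses, although it too shows an improvement followed by a plateau.

## 6 RELATED WORK

### 6.1 Clustering

The closest asymptotic results concern $k$-POD [2], which allows arbitrary fillings. Terada and Guan [15] identify its population objective and show that it is inconsistent. Guan [9] proves convergence rates and asymptotic normality for its centers. These works keep the number of centers fixed and have no candidate lists. Even [5] studies clustering thresholds for Gaussian mixtures with missing entries, and Jubran et al. [10] give algorithms for clustering finite sets. Lemma 1 follows the consistency argument of Pollard [13].

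The density $\lambda$ and the weak convergence in Lemma 5 are classical [7, 16], and our proof of that lemma localizes the usual argument. Limits of the form $e^{-\mu v^m}$ are familiar from random quantizers [3]. Here the centers are optimized, and we derive this behavior from optimality. Cancelling the first-order cost by opposite deformations is an idea borrowed from statistical mechanics [12]. The Poisson approximation [1] and hexagonal stability [8] are used as cited.

### 6.2 Imputing

The factor two for a single neighbor is due to Cover [4]. Pashmchi et al. [11] analyze imputation by a uniformly random neighbor, which recovers the conditional distribution. SCI [14] replaces that random choice by a global optimization. We know of no earlier determination of the resulting law, or of a threshold in the number of candidates.

## 7 CONCLUSIONS

For smooth data missing completely at random, in the limit of many tuples and then many clusters, we have (1) found the law of the SCI fillings below the threshold $k\asymp\kappa^{1/d}$, under the hypotheses of Proposition 2; (2) shown that the threshold is sharp for one missing attribute and $m\ge3$; and (3) found the law above it for one pattern with $j<d$, unconditionally for $d=2$ and under the equal-cell property otherwise.

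Our results concern exact optima, and give no rate in $n$. The law inside the critical window and the fillings of the approximation algorithms in [14] remain open.
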